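# A ONE-COVER PROOF OF THE EXCESS RISK BOUND FOR RECURRENT NETWORKS ON FINANCIAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) bounds the excess risk of recurrent neural networks (RNNs) that predict price direction from normalized open-high-low-close (OHLC) data. The statistical part of that argument passes through Rademacher complexity and Dudley's entropy integral. We give a self-contained proof that uses neither. We cover the parameter set once and observe that each cell, magnified by two, is another instance of the same problem. The worst expected deviation $K$ therefore satisfies $K\le K/2+\sqrt{2\log N/\tilde n}$, where $N$ counts cells and $\tilde n$ counts independent blocks. The only concentration result needed is the bounded differences inequality. We recover the theorem for every loss it covers, together with its cross-entropy corollary, with explicit constants and no additional logarithm.

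## 1 INTRODUCTION

Predicting the sign of the next return is a basic use of RNNs in finance. Anonymous (2026), called *the source* below, analyzes this task when opens and closes follow a vector autoregression (VAR) and highs and lows come from Brownian bridges (BB). Its main result, Theorem 4.13, bounds the excess risk of empirical risk minimization (ERM) by an approximation term plus an estimation term. The latter has order $m/\sqrt{\tilde n}$, for width $m$ and effective sample size $\tilde n$.

The estimation term is the difficult one, because it contains no $\log\tilde n$. The elementary approach takes a union bound over a net and bounds the error inside each cell by the cell's diameter. The cells must then shrink as the sample grows, which costs a factor $\sqrt{\log\tilde n}$. The usual remedy is chaining over a sequence of nets.

We keep a single cover, of size independent of the sample, and bound all bounded Lipschitz families at once. The error inside a cell is half the error of another such family, so it can be moved to the left side of the inequality.

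Our contributions are threefold:

- **A simpler estimation proof.** One short lemma replaces symmetrization, Rademacher contraction, concentration of the empirical Rademacher complexity, Dudley's inequality, and the evaluation of the entropy integral. It uses only the inequality that is already needed for the confidence term.
- **The full bound.** Every term of our bound is at most the corresponding term in the source, whose universal constant can be taken to be $7$. We state explicitly a requirement that the source's proof also uses: the norm-bounded class must contain the approximating network.
- **Complete arguments.** We also prove the mixing estimate, the width-independent norm bounds, and the cross-entropy bound, which the source states without proof. None of its lemmas is assumed.

## 2 RELATED WORK

### 2.1 Approximation by RNNs

Li et al. (2021) relate the approximation rates of linear RNNs to memory. Jiao et al. (2024) give approximation bounds for RNNs and apply them to regression with mixing data. Our approximating network is the source's: a shift register followed by a linear spline, with each spline coefficient split evenly between two layers. We claim no novelty for it and only condense its analysis.

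### 2.2 Risk Bounds for RNNs

Chen et al. (2020) combine Lipschitz dependence on the weights with covering numbers and Dudley's integral. Cheng et al. (2025) also use the entropy integral. The Rademacher bounds in both papers contain logarithms of the sample size. Our sensitivity estimate is the recursion of Chen et al. and the source, written in a single norm. For dependence we use the independent-block method of Yu (1994), as do Mohri & Rostamizadeh (2008) and the source.

### 2.3 Suprema of Random Processes

Up to its constant, the inequality in our Lemma 4.6 is a known consequence of Dudley (1967). Our contribution is its short proof, whose recursion would become a chaining sum if unrolled. Applying concentration to the suprema over individual cells is familiar from the majorizing measure theorem (Talagrand, 1992; van Handel, 2016, Chapter 6). Absorbing a fraction of the unknown quantity is the idea of the net bound for operator norms (Vershynin, 2018, Section 4.4). Van Handel (2018) applies absorption to chaining functionals. Here it is applied directly to the worst expected supremum over a class of families closed under magnification.

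## 3 PRELIMINARY

**Problem Settings.** Let $X_t=(O_t,H_t,L_t,C_t)$ be the log prices and $Y_t=\mathbf 1\{C_{t+1}\ge C_t\}$. Take the last $\tau$ observations, subtract their lowest low, and divide by their range $d_t>0$. The result $\widetilde X_t^\tau$ has entries in $[0,1]$. Put $Z_t=(\widetilde X_t^\tau,Y_t)$ and $d_0=\mathbb E d_t$.

**Data-Generating Process.** The returns $\boldsymbol r_t=(O_t-C_{t-1},\,C_t-O_t)^\top$ form a stationary VAR,
$$\boldsymbol B\boldsymbol r_t=\boldsymbol\mu+\sum_{i=1}^p\boldsymbol\Phi_i\boldsymbol r_{t-i}+\boldsymbol\varepsilon_t,$$
whose centered Gaussian innovations are independent of the past. The pair $(H_t-O_t,L_t-O_t)$ is a fixed function of $\boldsymbol r_t$ and a bridge $\omega_t$. The bridges are i.i.d. and independent of the returns. We assume $\tau>p$.

Solve for $\boldsymbol r_{t+1}$ and add its two coordinates. Given the full history, $C_{t+1}-C_t$ is then Gaussian with a constant variance $\sigma^2>0$ and mean
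$$s_t=\mu_0+\sum_{i\ge0}(\alpha_iO_{t-i}+\alpha_i'C_{t-i}).$$
Here $\alpha_i=0$ for $i\ge p$ and $\alpha'_i=0$ for $i>p$. The coefficients sum to zero because only price differences occur. The conditional probability that $Y_t=1$ is $\eta(s_t)$, where $\eta(s)=\Phi(s/\sigma)$ and $\Phi$ is the standard normal distribution function.

**RNN Class.** On inputs $x_1,\dots,x_\tau\in[0,1]^4$, a network of width $m$ computes
$$h_0=0,\qquad h_j=(Wh_{j-1}+Ux_j+b_h)^+\in\mathbb R^m,\qquad f=v^\top h_\tau+b_o .$$
It has $P=m^2+6m+1$ parameters.

**Mixing.** For a stationary sequence $Z$, the coefficient $\beta_Z(k)$ is the expected total variation distance between the law of $(Z_j)_{j\ge k}$ and its conditional law given $(Z_j)_{j\le0}$.

**Bounded Differences.** Let $V$ be a function of $\tilde n$ independent variables, and suppose that replacing any one of them changes $V$ by at most $c/\tilde n$. Then for $\lambda>0$ and $0<\delta<1$,
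$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{\lambda^2c^2/(8\tilde n)},\qquad 
\mathbb P\Big[V>\mathbb EV+c\sqrt{\tfrac{\log(1/\delta)}{2\tilde n}}\Big]\le\delta. \tag{1}$$
See McDiarmid (1989), or Boucheron et al. (2013, Theorem 6.2 and its proof).

## 4 RISK ANALYSIS UNDER THE VAR-BB MODEL

We state the approximation and estimation bounds in turn and then add them. The proofs are in Appendix A.

### 4.1 Learning Settings and Risk Decomposition

The three assumptions are those of the source.

**Assumption 4.1.** *The class $\mathcal F$ consists of the networks with $\|W\|_2\le B_W$, $\|U\|_2\le B_U$, $\|b_h\|_2\le B_h$, $\|v\|_2\le B_v$ and $|b_o|\le B_o$. Matrix norms are spectral.*

**Assumption 4.2.** *The loss $\phi(x,y)$ is nonnegative. For both labels $y$, it is Lipschitz in $x\in[-B,B]$ with a finite constant $\rho_\phi(B)$, for every $B$.*

**Assumption 4.3.** *The conditional risk $Q(x,s)=\eta(s)\phi(x,1)+(1-\eta(s))\phi(x,0)$ has a minimizer $x=\psi(s)$ such that $\psi$ has a locally Lipschitz derivative.*

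The risk is $\mathcal L(f)=\mathbb E\,Q(f(\widetilde X_t^\tau),s_t)$, and the full-history Bayes risk is $\mathcal L^*=\mathbb E\,Q(\psi(s_t),s_t)$. A superscript $01$ denotes the corresponding misclassification risks, with $f$ predicting $\mathbf 1\{f\ge0\}$. If $\hat f$ minimizes the empirical $\phi$-risk on $Z_1,\dots,Z_n$ over $\mathcal F$, then
$$\mathcal L(\hat f)-\mathcal L^*=\underbrace{\min_{\mathcal F}\mathcal L-\mathcal L^*}_{\epsilon_{\rm app}}+\underbrace{\mathcal L(\hat f)-\min_{\mathcal F}\mathcal L}_{\epsilon_{\rm est}}. \tag{2}$$
The minimum exists by compactness.

### 4.2 Approximation Error

A network that keeps $\tau'$ observations and uses $d_0$ in place of the unknown range can compute
$$\tilde s_t=\mu_0+d_0\sum_{i<\tau'}(\alpha_i\widetilde O_{t-i}+\alpha_i'\widetilde C_{t-i}).$$
Define
$$\Delta_k=\sum_{i\ge k}(|\alpha_i|+|\alpha_i'|),\qquad \Gamma_\tau=|1-d_0/d_t|\,|s_t-\mu_0|,\qquad B_s=|\mu_0|+d_0\Delta_0 .$$
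For $M>0$, let $B_\psi$ and $B_{\psi'}$ be the maxima of $|\psi|$ and $|\psi'|$ on $[-M,M]$. Let $\rho_{\psi'}$ be the Lipschitz constant of $\psi'$ there.

**Thm 4.4 (Approximation).**

1. *Under Assumptions 4.2 and 4.3, let $1\le\tau'\le\min\{\tau,\lfloor(m-2)/2\rfloor\}$ and $M>0$. There is a width-$m$ network $f_{\tau',M}$ with*
$$\mathcal L(f_{\tau',M})-\mathcal L^*\le\mathcal A(\tau',M):=\frac{A_1}{(m-2\tau')^2}+A_2(d_0\Delta_{\tau'}+\mathbb E\Gamma_\tau)+A_3\,\mathbb P\big[|s_t|\vee|\tilde s_t|>M\big], \tag{3}$$
*where*
$$A_1=2\rho_\phi(B_\psi)\rho_{\psi'}M^2,\qquad A_2=\rho_\phi(B_\psi)B_{\psi'},\qquad A_3=\max_y\phi(0,y)+\rho_\phi(B_\psi)B_\psi .$$
*With $G=2B_{\psi'}+2M\rho_{\psi'}$, the following conditions, which do not involve $m$, ensure $f_{\tau',M}\in\mathcal F$:*
$$B_W,B_U\ge1+B_s\sqrt G,\quad B_h\ge(|\mu_0|+M)\sqrt G,\quad B_v\ge\sqrt G,\quad B_o\ge B_\psi. \tag{4}$$

2. *For $\tau'=\min\{\tau,\lfloor m/2\rfloor\}$, some width-$m$ network has excess 0–1 risk at most $\sqrt{2/(\pi\sigma^2)}\,(d_0\Delta_{\tau'}+\mathbb E\Gamma_\tau)$. This excess is zero if $\mu_0=0$ and $\tau'>p$.*

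The binary cross-entropy (BCE) loss is $\phi(x,y)=\log(1+e^x)-xy$. For this loss the tail term disappears.

**Cor 4.5 (BCE Approximation).** *If $m\ge2p+4$, the network $f_{p+1,B_s}$, taken to be zero when $B_s=0$, has excess BCE risk at most*
$$\mathcal A_{\rm BCE}:=\frac{2B_s^2}{\sigma^2(m-2p-2)^2}+\frac{\mathbb E\Gamma_\tau^2}{2\sigma^2}.$$

### 4.3 Estimation Error

For i.i.d. variables $\xi_1,\dots,\xi_{\tilde n}$, write
$$\nu(g)=\mathbb Eg(\xi_1)-\frac1{\tilde n}\sum_{i=1}^{\tilde n}g(\xi_i).$$

**Lemma 4.6 (One Cover).** *Let $\Theta$ be a subset of a finite-dimensional normed space. Suppose that $\Theta$ contains the closed unit ball and is covered by $N$ sets of diameter at most $1/2$. Call a family of measurable functions $(g_\theta)_{\theta\in T}$, with $\emptyset\ne T\subseteq\Theta$,* regular *if $|g_\theta|\le1$ and $|g_\theta-g_{\theta'}|\le\|\theta-\theta'\|$ pointwise. Every regular family satisfies*
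$$\mathbb E\sup_{\theta\in T}\nu(g_\theta)\le\sqrt{\frac{8\log N}{\tilde n}} .$$

To apply this to RNNs, set
$$b_j=\sum_{i=0}^{j-1}B_W^i,\qquad a_\tau=\sum_{i=1}^{\tau-1}iB_W^i,\qquad R=B_v(2B_U+B_h)b_\tau,\qquad\kappa=2+\frac{a_\tau}{b_\tau}.$$
Let $B_f=R+B_o$ and $\rho_\phi=\rho_\phi(B_f)$. Let $B_\phi$ be any upper bound for $\phi$ on $[-B_f,B_f]\times\{0,1\}$, such as the source's choice $\max_y\phi(0,y)+\rho_\phi B_f$.

**Thm 4.7 (Estimation).** *Under Assumptions 4.1 and 4.2, let $n=2a\tilde n$ for positive integers $a,\tilde n$. Let $\delta<1$ satisfy $\delta_a:=\delta-2(\tilde n-1)\beta_Z(a)>0$. With probability at least $1-\delta$,*
$$\epsilon_{\rm est}\le\mathcal E:=\frac{3\rho_\phi\big(R\sqrt{P\log(17\kappa)}+B_o\big)}{\sqrt{\tilde n}}+2B_\phi\sqrt{\frac{\log(2/\delta_a)}{2\tilde n}}. \tag{5}$$
*Moreover, $\beta_Z(a)\le\beta_r(a-\tau)$ for $a>\tau$. In particular, $\beta_r(k)\le c_\beta\rho^k$ implies $\beta_Z(a)\le c_\beta\rho^{a-\tau}$.*

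This implies the source's estimation bound. Put $x=\max\{1,a_\tau/b_\tau\}$. Then $\log(17\kappa)\le\log(51x)\le4x$ and $P\le\frac87(m^2+6m)$. The source assumes $\delta':=\delta-5(\tilde n-1)\beta_Z(a)>0$, and $\delta_a\ge\delta'$. Hence
$$\mathcal E\le7\rho_\phi B_v(2B_U+B_h)\sqrt{b_\tau\max\{b_\tau,a_\tau\}}\sqrt{\frac{m^2+6m}{\tilde n}}+\frac{3\rho_\phi B_o}{\sqrt{\tilde n}}+4B_\phi\sqrt{\frac{\log(5/\delta')}{2\tilde n}}, \tag{6}$$
which gives its equation (12) with $c=7$.

### 4.4 Excess Risk

Substituting (3) and (5) into (2) proves the main theorem.

**Thm 4.8 (Excess Risk).** *Under Assumptions 4.1–4.3, with $n$ and $\delta$ as in Thm 4.7, with probability at least $1-\delta$,*
$$\mathcal L(\hat f)-\mathcal L^*\le\inf_{\tau',M}\mathcal A(\tau',M)+\mathcal E .$$
*The infimum runs over the pairs in Thm 4.4(1) for which $f_{\tau',M}\in\mathcal F$.*

**Cor 4.9 (BCE Excess Risk).** *For the BCE loss, let $m\ge2p+4$ and $f_{p+1,B_s}\in\mathcal F$. Evaluate $\mathcal E$ with $\rho_\phi=1$ and $B_\phi=\log(1+e^{B_f})$. With probability at least $1-\delta$,*
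$$\mathcal L(\hat f)-\mathcal L^*\le\mathcal A_{\rm BCE}+\mathcal E .$$
*Furthermore, $\mathcal L^{01}(\hat f)-\mathcal L^{01,*}\le\sqrt{2(\mathcal L(\hat f)-\mathcal L^*)}$.*

By (6), these results contain Theorem 4.13 and Corollary 4.14 of the source.

**The Membership Condition.** The source uses $f_{\tau',M}\in\mathcal F$, for the same network, in the first line of its equation (23), and addresses it in its Proposition 4.6. Some such condition is necessary. Take the BCE loss, $\boldsymbol\Phi_i=0$, $\mu_0\ne0$, and all five norm bounds equal to zero. Then $\hat f=0$ has a fixed positive excess risk. Yet for $a>\tau$, the quantity $\mathcal A(1,|\mu_0|)+\mathcal E$ tends to zero as $m,\tilde n\to\infty$.

**History Length.** Since $\kappa\le\tau+1$, bound (5) can be smaller than (6) by more than a constant. At $B_W=1$, the source's factor $m\tau^{3/2}$ becomes $m\tau\sqrt{\log(\tau+1)}$, up to a constant.

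## 5 CONCLUSION

The excess risk bound for RNNs on VAR-BB data follows from linear interpolation, one cover of the parameter set, bounded differences, and blocking. The entropy integral is unnecessary because bounded Lipschitz families are closed under recentering and magnification. The architecture enters the estimation proof only through the parameter count and the two inequalities in (9) below.

## A PROOFS FOR SECTION 4

### A.1 Proof of Thm 4.4

*Proof.* Since the coefficients of $s_t$ sum to zero,
$$s_t-\mu_0=d_t\sum_{i\ge 0}(\alpha_i\widetilde O_{t-i}+\alpha'_i\widetilde C_{t-i}).$$
Replacing $d_t$ by $d_0$ changes this by $\Gamma_\tau$. Dropping the terms with $i\ge\tau'$ then changes it by at most $d_0\Delta_{\tau'}$. Thus
$$|s_t-\tilde s_t|\le\Gamma_\tau+d_0\Delta_{\tau'},\qquad|\tilde s_t|\le B_s. \tag{7}$$

**The spline.** Let $k=m-2\tau'\ge2$. Interpolate $\psi$ linearly at equally spaced knots $-M=z_1<\dots<z_k=M$, and extend by constants outside $[-M,M]$. The result is
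$$\bar\psi(s)=\psi(-M)+\sum_{j=1}^k\gamma_j(s-z_j)^+,$$
where $\gamma_j$ is the jump in slope at $z_j$. We have $|\bar\psi|\le B_\psi$ everywhere. By the mean value theorem, the slopes between knots are values of $\psi'$ at increasing points of $[-M,M]$, so $\sum_j|\gamma_j|\le G$. Linear interpolation with spacing $h$ has error at most $\rho_{\psi'}h^2/8$, and here $h\le4M/k$. Therefore
$$|\bar\psi-\psi|\le2\rho_{\psi'}M^2/k^2\quad\text{on }[-M,M]. \tag{8}$$

**The network.** Use $2\tau'$ units as a shift register for the latest $\tau'$ pairs $(\widetilde O,\widetilde C)$. These values are nonnegative, so the ReLU preserves them. At the last step, $\tilde s_t$ is an affine function of the current input and the previous register. The $j$th remaining unit can therefore compute $\sqrt{|\gamma_j|}\,(\tilde s_t-z_j)^+$. Output weights $\operatorname{sign}(\gamma_j)\sqrt{|\gamma_j|}$ and output bias $\psi(-M)$ give $f_{\tau',M}=\bar\psi(\tilde s_t)$.

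Each of $W$ and $U$ is a register part of norm at most $1$ plus a rank-one part of norm at most $B_s\sqrt G$. The nonzero hidden biases are $\sqrt{|\gamma_j|}(\mu_0-z_j)$, and $\|v\|_2^2\le G$. So (4) suffices for membership in $\mathcal F$.

**The risk.** If $|s_t|\vee|\tilde s_t|\le M$, then
$$Q(\bar\psi(\tilde s_t),s_t)-Q(\psi(s_t),s_t)\le\rho_\phi(B_\psi)\big(|\bar\psi(\tilde s_t)-\psi(\tilde s_t)|+B_{\psi'}|\tilde s_t-s_t|\big).$$
Otherwise the left side is at most $A_3$, because $\phi\ge0$ and $|\bar\psi|\le B_\psi$. Taking expectations and using (7) and (8) proves (3).

For part 2, read $\tilde s_t$ directly from the register. The conditional excess 0–1 risk is zero unless $s_t$ and $\tilde s_t$ predict different labels. In that case it equals
$$|2\eta(s_t)-1|\le\sqrt{2/(\pi\sigma^2)}\,|s_t|\le\sqrt{2/(\pi\sigma^2)}\,|s_t-\tilde s_t|,$$
and (7) applies. If $\mu_0=0$ and $\tau'>p$, then $\tilde s_t=(d_0/d_t)s_t$, so the predictions agree. □

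### A.2 Proof of Cor 4.5

*Proof.* The function
$$I(x)=\int_0^\infty e^{xu-u^2/2}\,du=\sqrt{2\pi}\,e^{x^2/2}\Phi(x)$$
is increasing, so $(\log\Phi)'=1/I$ is decreasing. By Hölder's inequality $I$ is log-convex, so $(\log\Phi)''\ge-1$. Hence $F=\log\eta$ satisfies $-\sigma^{-2}\le F''\le0$.

For the BCE loss,
$$\psi(u)=F(u)-F(-u),\qquad Q(\psi(u),s)=-\eta(s)F(u)-(1-\eta(s))F(-u).$$
The first formula gives $|\psi''|\le\sigma^{-2}$. The second expression is minimized at $u=s$ and has second derivative in $u$ at most $\sigma^{-2}$. Since the loss is $1$-Lipschitz, Taylor's theorem gives
$$Q(\bar\psi(\tilde s_t),s_t)-Q(\psi(s_t),s_t)\le|\bar\psi(\tilde s_t)-\psi(\tilde s_t)|+\frac{(\tilde s_t-s_t)^2}{2\sigma^2}.$$
Take $\tau'=p+1$ and $M=B_s$, and apply (7) and (8) with $\Delta_{p+1}=0$. If $B_s=0$, then $s_t=0$ and the zero network is Bayes optimal. □

### A.3 Proof of Lemma 4.6

*Proof.* The suprema below are measurable, since by continuity they may be taken over countable dense subsets. Let $K\le2$ be the supremum of $\mathbb E\sup_\theta\nu(g_\theta)$ over **all** regular families.

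Fix a regular family. Split its index set into at most $N$ nonempty cells $T_j$ of diameter at most $1/2$. Choose $c_j\in T_j$ and put $V_j=\sup_{\theta\in T_j}\nu(g_\theta)$. The magnified family
$$2\big(g_{c_j+u/2}-g_{c_j}\big),\qquad u\in2(T_j-c_j),$$
is again regular: its indices lie in the unit ball, it is $1$-Lipschitz in $u$, and it is bounded in absolute value by $\|u\|\le1$. Since $\mathbb E\nu(g_{c_j})=0$, it follows that $\mathbb EV_j\le K/2$.

Replacing one $\xi_i$ changes $V_j$ by at most $2/\tilde n$. Jensen's inequality and (1) give, for $\lambda>0$,
$$\exp\big(\lambda\,\mathbb E\max_jV_j\big)\le\sum_j\mathbb Ee^{\lambda V_j}\le N\exp\Big(\frac{\lambda K}2+\frac{\lambda^2}{2\tilde n}\Big).$$
Take logarithms, optimize over $\lambda$, and take the supremum over regular families. This yields
$$K\le\frac K2+\sqrt{\frac{2\log N}{\tilde n}}.$$
Since $K$ is finite, the lemma follows. □

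### A.4 Proof of Thm 4.7

*Proof.* **Sensitivity.** Write $(W,U,b_h,v)=(B_Ww_1,B_Uw_2,B_hw_3,B_vw_4)$. Then $w$ ranges over the unit ball of $\mathbb R^{P-1}$ in the norm $|w|=\max_i\|w_i\|_2$. Put $u_w=v^\top h_\tau$ and $D=2B_U+B_h$. Inputs have norm at most $2$, so induction gives $\|h_j\|_2\le Db_j$. For two parameters $w,w'$, the identity $B_Wb_{j-1}+1=b_j$ gives
$$\|h_j-h_j'\|_2\le B_W\|h_{j-1}-h'_{j-1}\|_2+Db_j|w-w'|.$$
Since $\sum_{j=1}^\tau B_W^{\tau-j}b_j=a_\tau+b_\tau$, we get $\|h_\tau-h'_\tau\|_2\le D(a_\tau+b_\tau)|w-w'|$. Therefore
$$|u_w|\le R,\qquad|u_w-u_{w'}|\le\kappa R\,|w-w'|. \tag{9}$$

**Independent blocks.** Let $\xi_1,\dots,\xi_{\tilde n}$ be independent copies of $(Z_1,\dots,Z_a)$. Extend any function of one observation to blocks by averaging. This preserves uniform bounds, Lipschitz constants in the parameter and, by stationarity, means.

For $\theta=(w,b)$ with $|w|\le1$ and $|b|\le B_o$, define $g_\theta$ by splitting the loss as
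$$\ell_\theta(x,y):=\phi(u_w(x)+b,y)=\rho_\phi R\,g_\theta(x,y)+\phi(b,y).$$
This split keeps $B_o$ from being multiplied by the width. If $\rho_\phi R=0$, the first summand vanishes and needs no estimate. Otherwise (9) gives
$$|g_\theta|\le1,\qquad|g_\theta-g_{\theta'}|\le\kappa|w-w'|+\frac2R|b-b'|=:\|\theta-\theta'\|.$$

The set $\Theta=\{|w|\le1\}\times[-B_o-R,\,B_o+R]$ contains all the parameters and the unit ball of this norm. By comparing volumes, a maximal $1/(8\kappa)$-separated subset of $\{|w|\le1\}$ has at most $(1+16\kappa)^{P-1}$ points. The balls of radius $1/(8\kappa)$ around them cover $\{|w|\le1\}$. Cut the interval into at most $17(1+B_o/R)$ pieces of length at most $R/8$. The products of these balls and pieces have diameter at most $1/2$. With $\Lambda=P\log(17\kappa)\ge1$, their number $N$ satisfies
$$\log N\le\Lambda+\frac{B_o}R\le\Big(\sqrt\Lambda+\frac{B_o}{2R}\Big)^2 .$$
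Lemma 4.6 now gives
$$\mathbb E\sup_\theta\nu(\rho_\phi Rg_\theta)\le\rho_\phi\sqrt{8/\tilde n}\,\big(R\sqrt\Lambda+B_o/2\big).$$

For the second summand, $\phi(b,y)-\phi(0,y)$ is affine in $y\in\{0,1\}$, with slope at most $2\rho_\phi B_o$ in absolute value. Also $\nu$ vanishes on constants, $\mathbb E\nu(\phi(0,\cdot))=0$, and $\mathbb E\nu(y)^2\le1/(4\tilde n)$. Hence
$$\mathbb E\sup_{|b|\le B_o}\nu(\phi(b,\cdot))\le2\rho_\phi B_o\,\mathbb E|\nu(y)|\le\rho_\phi B_o/\sqrt{\tilde n}.$$

Let $\theta^*$ minimize the risk over $\mathcal F$, and define
$$\Psi(\xi_1,\dots,\xi_{\tilde n})=\sup_\theta\nu(\ell_\theta-\ell_{\theta^*}).$$
Adding the two estimates gives $\mathbb E\Psi\le3\rho_\phi(R\sqrt\Lambda+B_o)/\sqrt{\tilde n}$. Replacing one block changes $\Psi$ by at most $2B_\phi/\tilde n$. By (1),
$$\mathbb P[\Psi>\mathcal E]\le\delta_a/2. \tag{10}$$

**Dependent blocks.** Cut the actual sample into $2\tilde n$ consecutive blocks of length $a$. Let $\Psi_{\rm odd}$ and $\Psi_{\rm even}$ be the values of $\Psi$ on the odd and even blocks. The empirical risk of $\hat f$ is at most that of $\theta^*$, so
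$$\epsilon_{\rm est}\le\tfrac12(\Psi_{\rm odd}+\Psi_{\rm even}).$$
Given the earlier blocks of the same parity, the conditional law of a block is within expected total variation distance $\beta_Z(a)$ of its marginal law. Replace the blocks of one parity by independent copies, working from the last to the second. Each of these $\tilde n-1$ replacements changes the probability of any event by at most $\beta_Z(a)$. With (10), this gives
$$\mathbb P[\epsilon_{\rm est}>\mathcal E]\le2\big(\delta_a/2+(\tilde n-1)\beta_Z(a)\big)=\delta .$$

**Mixing.** Normalization removes the price level, so $Z_t$ is a fixed function of $(\boldsymbol r_j,\omega_j)_{t-\tau<j\le t+1}$. Thus $Z$ is stationary, as used above, and $\beta_Z(a)\le\beta_{(r,\omega)}(a-\tau)$ for $a>\tau$. Adjoining the i.i.d. bridges multiplies the conditional and unconditional laws of the future returns by the same independent factor. This leaves their total variation distance unchanged, so $\beta_{(r,\omega)}=\beta_r$. □

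### A.5 Proof of Cor 4.9

*Proof.* The first claim follows from (2), Cor 4.5 and Thm 4.7. The second is the standard calibration inequality (Zhang, 2004), which we prove for completeness. Fix $f$, and put $q=1/(1+e^{-f})$ and $\eta=\eta(s_t)$. The conditional excess BCE risk is the Bernoulli divergence $\mathrm{KL}(\eta\|q)$. If $f$ disagrees with the Bayes classifier, then $1/2$ lies between $q$ and $\eta$. By Pinsker's inequality, the conditional excess 0–1 risk is then
$$|2\eta-1|\le2|\eta-q|\le\sqrt{2\,\mathrm{KL}(\eta\|q)}.$$
Otherwise it is zero. Take expectations and apply Jensen's inequality. □
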